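\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{\bf A Short Proof of Local Improvement\\ for the Negative Feedback Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The negative feedback algorithm explores a graph by leaving each node along a least used outgoing edge. Fang, Samorodnitsky and Xu proved that, on any graph, applying this rule at the starting node of a random walk cannot increase the expected number of excursions needed to find a target. We prove their theorem by exchanging two exits from the starting node. The argument takes a few lines and needs no regeneration equation, no formula for the mean and no quoted inequality. It also gives stochastic domination and the case of equality. In addition, we give short proofs of their cover time theorems.
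\end{abstract}

\section{Introduction}\label{sec:intro}

A traversal algorithm on a finite graph produces a sequence of nodes $X_0,X_1,\ldots$. Its cover time is the mean of
\[
T_C:=\min\{n:\ \text{every node occurs among } X_0,\ldots,X_n\}.
\]
For the simple random walk there are general bounds on this quantity \citep{matthews} and sharp asymptotics on particular graphs \citep{aldous}. \citet{fang} compare the random walk with a history-dependent rule, the \emph{negative feedback algorithm}, which always takes one of the least used edges out of the current node.

Their comparison theorem for arbitrary graphs is the \emph{local improvement} theorem, their Theorem 3.1. Its proof sets up a regeneration equation, rewrites a sum over permutations in terms of elementary symmetric means, solves for the expectation, and bounds the resulting quotient using Maclaurin's inequalities. We know of no other proof in the literature. The purpose of this paper is to replace all four steps by one use of symmetry.

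The results fall into two groups.
\begin{itemize}
\item[I.] We prove the local improvement theorem, $\E_{\pi_{loc}}[N_j]\le \E_{\pi_{rw}}[N_j]$, for every graph, starting node and target $j$. Here $N_j$ counts excursions until $j$ is found, $\pi_{rw}$ is the random walk, and $\pi_{loc}$ uses negative feedback at the starting node only. The proof compares every tail probability of $N_j$, and the only inequality behind it is that a square is non-negative.
\item[II.] We recover the theorems of \citet{fang} on general graphs, stars and trees from one counting argument, and those on paths and circles from one identity. On the balanced $b$-ary tree of depth $H$ this gives $T_C<2H\frac{b}{b-1}b^H$, in place of their $4H\frac{b+1}{b-1}b^H$. The general bound used here is known from work on real-time search \citep{koenig}, and we prove it in full.
\end{itemize}

Section \ref{sec:2} fixes the notation. Sections \ref{sec:3} and \ref{sec:4} state the two groups of results, which are independent of each other. Section \ref{sec:5} relates the arguments to earlier work, and Section \ref{sec:6} concludes. The proofs are in the appendices.

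\section{Cover Time Formulation}\label{sec:2}

The agent starts at a node $X_0=i$ of a finite graph. A node $v$ is a neighbour of $u$ if there is an edge from $u$ to $v$, and $d_u\ge1$ is the number of neighbours of $u$. Edges may be directed, except in Section \ref{sec:4}. Let $N_{uv}^{(n)}$ count the moves from $u$ to $v$ among the first $n$ steps.

\medskip
\noindent\textbf{Random walk algorithm} ($\pi_{rw}$). From $u$, the agent moves to a uniformly chosen neighbour.

\medskip
\noindent\textbf{Negative feedback algorithm} ($\pi_{neg}$). From $X_n=u$, the agent chooses uniformly among the neighbours $v$ that minimize $N_{uv}^{(n)}$.

\medskip
\noindent\textbf{Local negative feedback algorithm} ($\pi_{loc}$). The agent follows $\pi_{neg}$ at $i$ and $\pi_{rw}$ elsewhere.

\medskip
A node $u$ that uses negative feedback sends the agent to each neighbour once, in uniformly random order, and then begins afresh. Its successive exits therefore come in \emph{blocks} of length $d_u$, which are independent uniform permutations of its neighbours. In particular, two counts out of $u$ never differ by more than one.

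\section{Local Improvement}\label{sec:3}

Fix a node $j\ne i$ and let $T_j$ be its hitting time. Let $V_k$ be the time of the $k$th return to $i$, with $V_0=0$ and $V_k=\infty$ if there is no such return. The $k$th excursion runs from $V_{k-1}$ to $V_k$. Following \citet{fang}, put
\[
N_j:=\inf\{k\ge1:\ T_j\le V_k\}.
\]
Thus $N_j>n$ means that the first $n$ excursions all come back to $i$ without meeting $j$.

For a neighbour $a$ of $i$, let $q(a)$ be the probability that the random walk started at $a$ reaches $i$ without visiting $j$. Time zero counts, so $q(a)=0$ if $a=j$. Let $\bar q$ be the average of $q$ over the neighbours of $i$.

\begin{theorem}\label{thm:local}
For any graph, any starting node $i$ and any node $j\ne i$,
\begin{equation}\label{eq:tail}
\PP_{\pi_{loc}}(N_j>n)\le \bar q^{\,n}=\PP_{\pi_{rw}}(N_j>n)\qquad\text{for all } n\ge0.
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
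\E_{\pi_{loc}}[N_j\mid X_0=i]\le \E_{\pi_{rw}}[N_j\mid X_0=i].
\end{equation}
\end{theorem}

Inequality \eqref{eq:mean} is Theorem 3.1 of \citet{fang}. The idea of the proof is that a failed excursion is evidence against the exit it used. Given only that $j$ has not been found, the next exit of the current block is on average at least as good as any other exit of that block. A block lists every neighbour once, so the next exit is at least as good as a uniformly chosen one.

\begin{remark}\label{rmk:eq}
Equality holds in \eqref{eq:mean} if and only if $q$ is constant on the neighbours of $i$.
\end{remark}

\section{Cover Time Improvement}\label{sec:4}

In this section the graph is simple, undirected and connected, with at least two nodes. Let $E$ be its edge set and $R$ the largest distance from $i$ to another node.

\begin{theorem}\label{thm:general}
Under $\pi_{neg}$, every trajectory satisfies $N_{uv}^{(T_C)}\le R$ for all adjacent $u,v$, and $T_C<2|E|R$.
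\end{theorem}

This contains the boundedness of $T_C$ asserted in Theorem 4.1 of \citet{fang}. The next two corollaries contain their Theorems 4.2, 4.7 and 4.8.

\medskip
\noindent\textbf{Star Graph.} The agent starts at the centre, which is joined to $n\ge2$ leaves.

\begin{corollary}\label{cor:star}
On the star, $\E_{\pi_{neg}}[T_C]=2n-1<2n\sum_{k=1}^n\frac1k-1=\E_{\pi_{rw}}[T_C]$.
\end{corollary}

\noindent\textbf{Tree Graph.} The agent starts at the root of a tree of depth $H\ge1$ in which no node has more than $b$ children. The tree is balanced if every node of depth less than $H$ has exactly $b$ children.

\begin{corollary}\label{cor:tree}
Under $\pi_{neg}$, no node of the tree receives more than $(b+1)H$ visits up to time $T_C$. If the tree is balanced and $b\ge2$, every trajectory satisfies $T_C<2H\frac{b}{b-1}b^H$.
\end{corollary}

For fixed $b\ge 2$ and $H\to\infty$, \citet{aldous} showed that $\E_{\pi_{rw}}[T_C]\sim2H^2b^{H+1}(\log b)/(b-1)$ on the balanced tree. Negative feedback thus gains a factor of at least $(1-o(1))H\log b$.

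\medskip
\noindent\textbf{Path and Circle.} Both graphs have $n+1$ nodes, where $n\ge2$. On the path the agent starts at an end. The following result contains Theorems 4.3 and 4.4 of \citet{fang}.

\begin{theorem}\label{thm:line}
Under $\pi_{neg}$, every trajectory satisfies $T_C\le n^2$ on the path and $T_C\le n(n+1)/2$ on the circle. On both graphs, $\E_{\pi_{neg}}[T_C]<\E_{\pi_{rw}}[T_C]$.
\end{theorem}

\noindent\textbf{Clique Graph.} For completeness we include their Theorem 4.5, with essentially its original proof.

\begin{theorem}\label{thm:clique}
On the complete graph with $n\ge3$ nodes, $\E_{\pi_{neg}}[T_C]<\E_{\pi_{rw}}[T_C]$.
\end{theorem}

\section{Connections and Discussions}\label{sec:5}

\subsection{Connection with Symmetric Means}

The description of $\pi_{loc}$ by random permutations, and the excursion probabilities $1-q(a)$, come from \citet{fang}. Their computation ends at the classical inequality $S_k\le S_1S_{k-1}$ for the elementary symmetric means of the $q(a)$, which they deduce from Maclaurin's inequalities. For $k\le d_i$, however, $S_k$ is just $\PP_{\pi_{loc}}(N_j>k)$. Working with tail probabilities removes the computation, and the symmetry of the exits then proves the inequality directly, in every block at once. Exchanging two variables to produce a square is an old device: it is the basic step in the proof of Muirhead's theorem \citep[Section 2.19]{hlp}.

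\subsection{Connection with Sampling without Replacement}

Once the product formula \eqref{eq:product} below is written down, one could also obtain \eqref{eq:tail} by quoting Maclaurin's inequalities, the comparison of sampling with and without replacement of \citet{hoeffding}, or the negative association of random permutations \citep{joagdev}. Each of these routes leaves the decisive inequality to a more general theorem. The proof in Appendix \ref{app:local} uses none of them.

\subsection{Connection with Edge Counting and Rotor Walks}

\citet{koenig} studied the rule $\pi_{neg}$, with arbitrary tie-breaking, under the name \emph{Edge Counting}. On Eulerian graphs they bounded the time to reach a goal by the number of directed edges times the distance to the goal. We therefore claim no novelty for the bound in Theorem \ref{thm:general}. For rotor walks, in which each node repeats one fixed permutation, bounds of this form are due to \citet{yanovski} and \citet[Theorem 6.1]{florescu}. The first paragraph of our proof of Theorem \ref{thm:general} is the standard Eulerian argument of that literature; compare \citet[Lemma 2.1]{florescu}. The proof of Theorem \ref{thm:line} replaces a random walk martingale by a telescoping sum, as \citet{holroyd} do for rotor walks.

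\section{Conclusion}\label{sec:6}

Local improvement follows from two properties of a block of exits: its entries are exchangeable, and it contains each neighbour once. These give the comparison for the whole distribution of $N_j$. The argument needs the excursions to be independent given their exits, so it does not compare $\pi_{neg}$ with $\pi_{rw}$ on a general graph. That question is not addressed here.

\appendix

\section{Proof of Results in Section \ref{sec:3}}\label{app:local}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Under either policy the choice at $i$ depends only on earlier choices at $i$, so we may draw the successive exits $A_1,A_2,\ldots$ from $i$ in advance. Put $Y_k=q(A_k)$. Given the exits, each excursion continues as a fresh random walk, so
\begin{equation}\label{eq:product}
\PP(N_j>n)=\E[Y_1\cdots Y_n].
\end{equation}
Under $\pi_{rw}$ the exits are independent and uniform, and this equals $\bar q^{\,n}$.

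Under $\pi_{loc}$, fix $n\ge1$, let $W=Y_1\cdots Y_{n-1}$, and let $m$ be any index in the same block as $n$. Exchanging $A_m$ and $A_n$ preserves the law of the exits. If $W'$ denotes $W$ after the exchange, it follows that
\begin{equation}\label{eq:swap}
2\,\E[W(Y_m-Y_n)]=\E[(W-W')(Y_m-Y_n)]\ge0,
\end{equation}
because $W-W'$ is zero when $m\ge n$, and is $Y_m-Y_n$ times the remaining, non-negative, factors of $W$ when $m<n$. The average of $Y_m$ over a block is always $\bar q$. Averaging \eqref{eq:swap} over $m$ therefore gives $\E[WY_n]\le\bar q\,\E[W]$. By \eqref{eq:product} and induction on $n$ we get \eqref{eq:tail}, and summing over $n\ge0$ gives \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:eq}]
If $q$ is constant, \eqref{eq:product} is the same for both policies. Otherwise $d_i\ge2$ and $\bar q<1$, so both means are finite. For $m=1$ and $n=2$, the middle term of \eqref{eq:swap} is $\E[(Y_1-Y_2)^2]>0$. Hence \eqref{eq:tail} is strict at $n=2$, and \eqref{eq:mean} is strict.
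\end{proof}

\section{Proof of Results in Section \ref{sec:4}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\tau$ be the last time at which all counts are at most $R$, so that $\tau\le2|E|R$. Write $N_{uv}=N_{uv}^{(\tau)}$, and let $m_u$ be the least count out of $u$ at that time. The next step raises a least count out of $z=X_\tau$ to $R+1$, so $m_z=R$. Thus $z$ has been left $Rd_z$ times and entered at most $Rd_z$ times. If $z\ne i$, it would have been entered once more than it has been left. Hence $z=i$, and the walk up to time $\tau$ is closed.

We claim that $m_u\le m_v+1$ for adjacent $u,v$. Suppose $m_u>m_v$ and put $S=\{w:m_w\ge m_u\}$. Every edge from $x\in S$ to $y\notin S$ satisfies
\[
N_{xy}\ge m_x\ge m_y+1\ge N_{yx}.
\]
A closed walk leaves $S$ as often as it enters $S$, so all of these are equalities. The edge from $u$ to $v$ gives the claim.

Since $m_i=R$, we have $m_v\ge1$ for every $v$ within distance $R-1$ of $i$. Each node other than $i$ is a neighbour of such a $v$, and so has been visited by time $\tau$. As $X_\tau=i$, we conclude that $T_C<\tau$, which proves both assertions.
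\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:star}]
Here $R=1$ and $|E|=n$, so $T_C\le2n-1$ under $\pi_{neg}$. No walk covers the star faster. The random walk draws an independent uniform leaf at each odd time, and collecting all leaves takes $n\sum_{k=1}^n1/k$ draws on average.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tree}]
Here $R=H$, so a node $v$ is entered at most $d_vH\le(b+1)H$ times. The root has at most $bH+1\le(b+1)H$ visits, counting time zero. The balanced tree has $|E|<b^{H+1}/(b-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Take all counts at time $T_C$. On the circle, one edge at the last node discovered is still unused; delete it. In both cases we now have a walk on a path, which we label $0,\ldots,n$ so that $X_{T_C}=n$. Let $s=X_0$. For $0\le k<n$ put $\delta_k=N_{k,k+1}-N_{k,k-1}$, where $N_{0,-1}=0$.

The last departure from $k$ goes to $k+1$, along an edge that was then least used. Hence $\delta_k\in\{0,1\}$ whenever $k$ has degree two in the original graph. Summing $X_{t+1}^2-X_t^2=1+2X_t(X_{t+1}-X_t)$ over $t<T_C$ gives
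\[
T_C=n^2-s^2-2\sum_{k=0}^{n-1}k\,\delta_k .
\]
On the path this yields $T_C\le n^2$. On the circle, $\sum_k\delta_k$ equals the displacement $r=n-s$, so exactly $r$ of the $\delta_k$ equal one. Therefore
\[
T_C\le n^2-s^2-r(r-1)=\tfrac12\,(2r)(2n+1-2r)\le\tfrac12\,n(n+1),
\]
since two integers with sum $2n+1$ have product at most $n(n+1)$.

These two bounds are the cover times of the random walk. Indeed, by the gambler's ruin formula, a simple random walk on $\mathbb Z$ started at $0$ hits $\{-x,y\}$ in mean time $xy$ for positive integers $x,y$. Taking $x=y=n$ and reflecting at $0$ gives $n^2$ for the path. On the circle, passing from $k$ to $k+1$ visited nodes takes mean time $1\cdot k$, for a total of $n(n+1)/2$. Finally, under $\pi_{neg}$ the agent has positive probability of never turning back before $T_C$. In that event $T_C=n$, which is below both bounds, so the comparison of means is strict.
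\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clique}]
For $1\le k<n$, let $L_k$ be the number of steps needed to pass from $k$ to $k+1$ visited nodes. Edges into unvisited nodes have count zero. Each of these steps therefore finds a new node with conditional probability at least $(n-k)/(n-1)$, and
\[
\PP_{\pi_{neg}}(L_k>t)\le\Big(\frac{k-1}{n-1}\Big)^t=\PP_{\pi_{rw}}(L_k>t)\qquad\text{for } t\ge0.
\]
For $k=2$ and large $t$, the left side vanishes by Theorem \ref{thm:general} while the right side is positive. Summing over $k$ and $t$ gives the strict inequality.
\end{proof}

\end{document}
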